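# Intrinsic Metric from Samples of Manifolds: Optimal Accuracy in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an $(\varepsilon,\delta)$-sample with $n$ points of a closed, connected, smooth $k$-manifold $M\subset\mathbb R^d$, where $\delta/\varepsilon$ is bounded below and $k\varepsilon$ is sufficiently small. We give a deterministic algorithm that computes the geodesic distances from one sample point to all others with relative error $O(k^2\varepsilon^2)$. Once the neighborhood graph has been built, it takes time $d2^{O(k)}n\log n$. The sampling density may follow the local feature size, the algorithm is not told $\varepsilon$, and the constants do not depend on $M$. For uniformly spaced samples of manifolds with bounded derivatives up to order $\beta\ge3$, a second algorithm attains relative error $O(\varepsilon^\beta)$ in time $O(n\log n)$ per source. Its constants depend on the dimensions and on given bounds for the reach, the diameter, and the derivatives. For fixed $k$, both orders of accuracy are the best that the sample permits.

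## 1. Introduction

Many methods of manifold learning begin by estimating the geodesic distances of an unknown $k$-dimensional manifold $M\subset\mathbb R^d$ from a sample $P\subset M$ of $n$ points. Following Isomap [22], one usually joins nearby sample points and runs Dijkstra's algorithm.

Giesen and Wagner [14] analyzed this procedure on their *adaptive neighborhood graph*, which has only $2^{O(k)}n$ edges. They proved that it approximates geodesic distances up to a small constant factor. They also gave an example in which the error does not decrease as the sampling parameter $\varepsilon$ tends to zero. Convergence can be restored by letting the degrees grow [6], but then the graph no longer has linear size.

The sample contains much more information than the sparse graph extracts. Arias-Castro and Chau [5] showed that the optimal error has order $\varepsilon^2$. For random samples of manifolds with $\beta$ bounded derivatives, Aamari, Berenfeld, and Levrard [1] obtained the order $\varepsilon^\beta$, with $\varepsilon=(\log n/n)^{1/k}$. Both estimators are defined as the intrinsic metric of a reconstructed set, which leaves the problem of computing that metric. Taupin [21] points out this computational obstacle.

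On polyhedral surfaces, exact shortest paths can be found in about quadratic time [11], [17]. Schreiber [20] achieves $O(n\log n)$ for certain well-behaved polyhedra in $\mathbb R^3$, which offers a route to second-order accuracy when $k=2$ and $d=3$. These methods are two-dimensional. Among polyhedral obstacles in three dimensions the exact problem is NP-hard [10]. The approximation schemes in [3] and [4] pay a power of the inverse error per cell, which at the accuracy we want is an extra power of $n$. Fast marching [15], [16] is nearly linear but of first order. For higher-order marching methods such as [19], we know of no high-order error bound that holds across the cut locus.

We show that optimal accuracy and near-linear time can be had together in every fixed dimension. The sample is assumed to lie exactly on a closed, connected, smooth manifold, and time is counted on a real RAM.

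(1) For an $(\varepsilon,\delta)$-sample with $\delta/\varepsilon$ bounded below and $k\varepsilon$ small, we compute the distances from one source with relative error $O(k^2\varepsilon^2)$. This takes time $d2^{O(k)}n\log n$ after preprocessing (Theorem 1). The constants depend only on the bound for $\delta/\varepsilon$.

(2) Fix the dimensions and bounds on the reach, the diameter, and the derivatives up to order $\beta\ge3$. For uniformly spaced samples with known $\varepsilon$, we obtain relative error $O(\varepsilon^\beta)$ in time $O(n\log n)$ per source (Theorem 2). The same holds with high probability for random samples whose density is bounded above and below (Corollary 1).

The idea behind (1) is that accuracy requires long edges, while a shortest path made of long edges can hardly bend. A vertex therefore only has to look straight ahead, and a single traced ray finds all the edges it needs.

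Several ingredients have a history. Unfolding to a virtual source is used in [17], and Dijkstra's algorithm carries vectors in [9]. Interpolation between rays underlies wavefront construction [23] and the phase flow method [24]. Our contribution is the pruning argument of Section 4, together with error bounds that hold for all pairs of points and need no extra derivatives.

## 2. Sampling and Local Geometry

Let $M\subset\mathbb R^d$ be a compact, connected $C^\infty$ manifold without boundary, of known dimension $k\ge2$. We write $d_M$ for geodesic distance, $\Pi_x$ for the orthogonal projection onto the linear space $T_xM$, and $\pi$ for the nearest-point map to $M$. Geodesics have unit speed.

**Sampling Conditions.** The local feature size of $x\in M$ is its distance to the medial axis. Let $f$ be this function, or any smaller positive 1-Lipschitz function. A finite set $P\subset M$ is an *$(\varepsilon,\delta)$-sample* if every $x\in M$ is within $\varepsilon f(x)$ of $P$, and $\|p-q\|\ge\delta f(p)$ for all distinct $p,q\in P$.

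We fix $\rho\in(0,\frac12]$, put $\delta=\rho\varepsilon$, and assume that $k\varepsilon$ is sufficiently small. Until Section 5, implicit constants depend only on $\rho$.

**Local Units.** To work in *local units at $x_0$* means to rescale space so that $f(x_0)=1$.

**Lemma 1.** *There is an absolute constant $0<t_0\le1/20$ such that the following hold, in local units, within distance $10t_0$ of $x_0$.*

(i) *$M$ is a graph over $T_{x_0}M$, and its second fundamental form is $O(1)$. For $x,y\in M$ and $\lambda=\|x-y\|$,*
$$\|(I-\Pi_x)(y-x)\|=O(\lambda^2),\qquad \|\Pi_x-\Pi_y\|=O(\lambda),\qquad d_M(x,y)=\lambda+O(\lambda^3).$$

(ii) *$D\pi(z)=(I+O(\|z-\pi(z)\|))\,\Pi_{\pi(z)}$.*

(iii) *Geodesics are shortest paths, and $\frac12d_M(q,\cdot)^2$ is smooth with Hessian $I+O(d_M(q,\cdot)^2)$.*

*Proof.* Parts (i) and (ii) are standard consequences of the fact that $M$ avoids the open balls of radius $f(x)$ tangent to it at $x$; see [12, Section 4] and [14, Sections 4 and 5].

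For (iii), the Gauss equation bounds the sectional curvatures, so short geodesics have no conjugate points. They have bounded curvature in $\mathbb R^d$, so they cannot be loops. Klingenberg's lemma now bounds the injectivity radius from below, and Hessian comparison gives the last assertion [18]. □

The acceleration of a geodesic is bounded and normal to $M$. Hence, if $p=\exp_x\xi$ in this region, then
$$\|p-x-\xi\|=O(\|\xi\|^2),\qquad \|\Pi_x(p-x-\xi)\|=O(\|\xi\|^3). \tag{1}$$

**Lemma 2.** *Let $\gamma\colon[0,t]\to M$ be any geodesic, and use local units at $x=\gamma(t)$. If $0<t'\le\min\{t,t_0\}$ and $p\in M$ is within $t_0$ of $x$, then*
$$d_M(\gamma(0),p)\le t+\langle\gamma'(t),p-x\rangle+O(\|p-x\|^2/t').$$

*Proof.* Put $q=\gamma(t-t')$ and $p=\exp_x\xi$. Lemma 1(iii) gives
$$d_M(q,p)^2\le t'^2+2t'\langle\gamma'(t),\xi\rangle+O(\|\xi\|^2).$$
Now use $\sqrt{a^2+b}\le a+b/(2a)$, estimate (1), and the triangle inequality. □

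**Lemma 3 (Bend Lemma).** *Suppose a shortest path from $o$ arrives at $q$ with velocity $u$, and a shortest path to $p$ leaves $q$ with velocity $u'$. In local units at $q$, let both have length at least $t$, where $t\le t_0$. Let $\ell$ be their total length.*

(i) *$d_M(o,p)\le\ell-\Omega(t\|u-u'\|^2)$.*

(ii) *If $u=u'$ and $x\in M$ is within $t_0$ of $q$, then $d_M(o,x)+d_M(x,p)\le\ell+O(\|x-q\|^2/t)$.*

*Proof.* Two applications of Lemma 2 give
$$d_M(o,x)+d_M(x,p)\le\ell+\langle u-u',x-q\rangle+O(\|x-q\|^2/t).$$
This proves (ii). For (i), take $x=\exp_q(\sigma t(u'-u))$ with a small constant $\sigma>0$. □

**Neighborhood Graph.** The distance from $p\in P$ to its nearest neighbor is at least $\rho\varepsilon f(p)$. It is at most $4\varepsilon f(p)$, by the sampling condition at a point of $M$ at distance $2\varepsilon f(p)$ from $p$. Let $r(p)$ be $2/\rho$ times this distance, so that
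$$2\varepsilon f(p)\le r(p)\le 8\varepsilon f(p)/\rho .$$
Let $G$ join $p$ and $q$ when $\|p-q\|\le3\max\{r(p),r(q)\}$. This is the adaptive neighborhood graph of [14] with parameter $6/\rho$.

We use two volume bounds, both obtained by projecting to a tangent space. First, $n\ge(\Omega(1/\varepsilon))^k$. Second, in the region of Lemma 1, a $\lambda$-separated subset of $M$ of diameter $O(\lambda)$ has at most $2^{O(k)}$ points. In particular, $G$ has degree $2^{O(k)}$.

**Lemma 4.** *From the sample points within $4r(p)$ of $p$, one can compute in time $d2^{O(k)}$ a $k$-dimensional linear space $\widehat T_p$ that makes an angle $O(k\varepsilon)$ with $T_pM$.*

*Proof.* Write $r=r(p)$, and consider the vectors $v=q-p$ of length at most $4r$, where $q\in P$. Their normal components are $O(\varepsilon r)$. For each unit tangent vector $u$, one of them satisfies $\langle v,u\rangle\ge2r$: take the sample point nearest to the point of $M$ above $p+3ru$. So for every linear space of dimension less than $k$, some $v$ is at distance at least $2r$ from it.

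Choose $v_1,\dots,v_k$ greedily, each as far as possible from the span of the previous ones. They span a parallelotope of volume at least $(2r)^k$. Exchange single vectors as long as this more than doubles the volume. The volume never exceeds $(4r)^k$, so there are at most $k$ exchanges.

At the end, each $v_j$ is at distance at least $r$ from the span of the others. A unit vector in $\widehat T_p=\operatorname{span}(v_1,\dots,v_k)$ therefore has coefficients of absolute value at most $1/r$. Its normal component is $O(k\varepsilon)$. □

**Normalization.** From now until the statement of Theorem 1, we replace $f$ by $f/k$ and $\varepsilon$ by $k\varepsilon$. The sampling condition is unchanged, and the angle in Lemma 4 becomes $O(\varepsilon)$.

## 3. Rays

In this section we trace approximate geodesics and use them to measure distances. The first estimates involve an integer $\beta\ge2$, and we put $\omega=\varepsilon^{\beta-1}$. Section 4 needs only $\beta=2$.

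**Patches.** In local units at $p$, write $M$ as the graph of a function $g$ over $p+\widehat T_p$. A *patch of order $\beta$* is the graph $S_p$ of a function $g_p$ with $g_p(p)=0$ such that, within distance $O(\varepsilon)$ of $p$,
$$\|g_p-g\|=O(\varepsilon^\beta),\qquad\|Dg_p-Dg\|=O(\omega),\qquad\|D^2g_p\|=O(1).$$
The flat $p+\widehat T_p$ is a patch of order 2.

**Rays.** A *ray* has a position $x(t)$ and a unit velocity $w(t)$, and moves in steps. In step $i$ it follows a geodesic of a patch $S_{p_i}$ for a time $\Theta(\varepsilon f(p_i))$, staying within $O(\varepsilon f(p_i))$ of $p_i$. It then jumps to the nearest point of the next patch. Its velocity is projected to the tangent space of that patch and normalized.

Put $Q=\Pi_{\pi(x)}$, and let $\Delta$ denote the change at a jump. In local units,
$$\|x-\pi(x)\|=O(\varepsilon^\beta),\quad\|w-Qw\|=O(\omega),\quad\|w'\|=O(1),\quad\|Qw'\|=O(\omega), \tag{2}$$
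$$\|\Delta x\|=O(\varepsilon^\beta),\quad\|Q\Delta x\|=O(\varepsilon^{\beta+1}),\quad\|\Delta w\|=O(\omega),\quad\|Q\Delta w\|=O(\varepsilon^\beta). \tag{3}$$
Indeed, $w'$ and $\Delta x$ are normal to a patch, and so is $\Delta w$ up to an error $O(\omega^2)$. The map $Q$ shrinks such normal vectors by a factor $O(\omega)$. By Lemma 1(ii),
$$(\pi\circ x)'=Qw+O(\varepsilon^\beta),\qquad\|\Delta(\pi\circ x)\|=O(\varepsilon^{\beta+1}). \tag{4}$$

A *flat ray* uses the flats as patches and steps of length $r(p_i)$. The next center $p_{i+1}$ is the sample point nearest to the end of the step. If a step starts within $r(p_i)$ of $p_i$, it ends within $O(\varepsilon r(p_i))$ of $M$. Hence $p_{i+1}$ is $p_i$ or one of its neighbors in $G$, and the next step starts within $r(p_{i+1})$ of $p_{i+1}$. A flat ray from a sample point can thus be continued indefinitely, in time $d2^{O(k)}$ per step.

A ray drifts away from the geodesic it imitates, but it loses very little in the forward direction.

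**Lemma 5 (Shadowing Lemma).** *Let $\gamma\colon[0,T]\to M$ be a geodesic along which $f=\Theta(1)$, where $T=O(1)$. Suppose a ray satisfies $\pi(x(0))=\gamma(0)$ and $\|Qw(0)-\gamma'(0)\|\le\theta$, where $\theta\ge\varepsilon^\beta$ is sufficiently small. Write $\Pi=\Pi_{\gamma(t)}$. Then, at every time $t\le T$,*

(i) *$\|\Pi(w-\gamma')\|=O(\theta+\omega t)$ and $\|\Pi(x-\gamma)\|=O(t(\theta+\omega t))$;*

(ii) *$\|w-\gamma'\|=O(\theta+\omega)$ and $\|x-\gamma\|=O(\varepsilon^\beta+t(\theta+\omega))$;*

(iii) *$|\langle x-\gamma,\gamma'\rangle|=O(t(\theta^2+\varepsilon^\beta))$.*

*Proof.* Put $z=\pi(x)-\gamma$ and $e=\Pi w-\gamma'$. While $z$ is small, we have $\|\Pi-Q\|=O(\|z\|)$ and $\|(I-\Pi)w\|=O(\omega+\|z\|)$. Between jumps, (4) gives
$$z'=e+O(\|z\|+\varepsilon^\beta).$$
Since $e$ is tangent at $\gamma(t)$, its length changes at rate at most $\|\Pi e'\|$. We have $\Pi\gamma''=0$, and differentiating $\Pi^2=\Pi$ gives $\Pi\Pi'\Pi=0$. Thus
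$$\Pi e'=\Pi\Pi'(I-\Pi)w+\Pi w'=O(\omega+\|z\|).$$
At a jump, $z$ changes by $O(\varepsilon^{\beta+1})$ and $e$ by $O(\varepsilon(\omega+\|z\|))$. There are $O(t/\varepsilon)$ jumps up to time $t$.

The quantity $\|z\|+\|e\|+\omega$ therefore grows by a factor of at most $\exp(O(t))$. It remains $O(\theta+\omega)$, and in particular $z$ stays small. Substituting this bound into the estimates above gives $\|e\|=O(\theta+\omega t)$ and $\|z\|=O(t(\theta+\omega))$. A second substitution gives $\|z\|=O(t(\theta+\omega t))$. Since $Q(x-\pi(x))=0$, parts (i) and (ii) follow.

The inner product in (iii) vanishes at time 0. Between jumps its derivative is
$$-\tfrac12\|w-\gamma'\|^2+\langle x-\gamma,\gamma''\rangle.$$
The vector $\gamma''$ is normal, so the last term is $O(\|z\|^2+\varepsilon^\beta)$ by Lemma 1(i). Each jump contributes $O(\varepsilon(\varepsilon^\beta+\omega\|z\|))$. Since $\omega^2\le\varepsilon^\beta$, part (iii) follows. □

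For a point $p$ near $x(t)$, define the *unfolded vector*
$$V=t\,w(t)+p-x(t).$$
It points to $p$ from the place where the ray would have started if it were straight. Below, $R\ge1$ is a constant, and the constants in $O_R(\cdot)$ may depend on it.

**Lemma 6 (Unfolding Lemma).** *Consider a flat ray, put $q=\pi(x(0))$, and use local units at $p\in M$. Suppose that $t\le t_0$, $\|p-x(t)\|=O(R\varepsilon)$, and $d_M(q,p)\ge\rho\varepsilon$. Let $u$ be the velocity with which the shortest path from $q$ arrives at $p$. Then*
$$\|V\|=(1+O_R(\varepsilon^2))\,d_M(q,p),\qquad \big\|V/\|V\|-u\big\|=O_R(\varepsilon).$$

*Proof.* Let $\gamma$ be the geodesic from $q$ in the direction of $\Pi_qw(0)$. Lemma 5 applies with $\beta=2$ and $\theta=O(\varepsilon^2)$. Write $p=\exp_{\gamma(t)}\xi$, so that $\|\xi\|=O_R(\varepsilon)$. Put
$$D=d_M(q,p),\qquad \tau=t+\varepsilon,\qquad V_0=t\gamma'(t)+\xi.$$
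Since $D\ge\max\{\rho\varepsilon,t-\|\xi\|\}$, we have $\tau=O_R(D)$.

The gradient of $\frac12d_M(q,\cdot)^2$ is $t\gamma'(t)$ at $\gamma(t)$ and $Du$ at $p$. Parallel transport between these points moves a unit vector by $O(\|\xi\|)$. Lemma 1(iii) therefore gives
$$D^2=\|V_0\|^2+O_R(\varepsilon^2\tau^2),\qquad\|Du-V_0\|=O_R(\varepsilon\tau).$$
Now consider
$$E=V-V_0=t(w-\gamma')-(x-\gamma)+(p-\gamma-\xi).$$
By Lemma 5, estimate (1), and the identity $\langle w-\gamma',\gamma'\rangle=-\frac12\|w-\gamma'\|^2$,
$$\|E\|=O_R(\varepsilon\tau),\qquad\|\Pi E\|=O_R(\varepsilon\tau^2),\qquad|\langle E,\gamma'\rangle|=O_R(\varepsilon^2\tau).$$
Consequently,
$$\|V\|^2-\|V_0\|^2=2t\langle E,\gamma'\rangle+2\langle\Pi E,\xi\rangle+\|E\|^2=O_R(\varepsilon^2\tau^2).$$
Both assertions follow. □

A long ray need not follow a shortest path, but one inequality survives.

**Lemma 7.** *Let a flat ray of any length $t$ start at $q\in P$ and end within $O(R\,r(p))$ of a sample point $p\ne q$. Then $d_M(q,p)\le(1+O_R(\varepsilon^2))\|V\|$.*

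*Proof.* Use local units at $p$. If $t\le t_0$, Lemma 6 applies. Otherwise choose $t'\in[t_0/2,t_0]$ so that a step starts at time $t-t'$, and put $q'=\pi(x(t-t'))$. Applying (4) to each earlier step, in its own local units, gives
$$d_M(q,q')\le(1+O(\varepsilon^2))(t-t').$$
Put $z=p-x(t)$. Lemma 6, applied to the rest of the ray, gives
$$d_M(q',p)\le\|t'w+z\|+O_R(\varepsilon^2)\le t'+\langle w,z\rangle+O_R(\varepsilon^2).$$
Add the two bounds and use $\|V\|\ge t+\langle w,z\rangle\ge t/2$. □

## 4. Distances with Second-Order Accuracy

We first describe the plan. Suppose a path is made of edges about $N$ sample spacings long. By Lemma 3(ii), moving its vertices to sample points costs a relative error $O(N^{-2})$. We therefore want $N$ to be of order $1/\varepsilon$.

There are too many edges of this length to examine, and we save in two ways. The interior vertices of the path are confined to a set of about $n/N$ *hubs*. Each hub traces one ray of $O(N)$ steps, continuing the edge by which it was reached. The total number of steps is then linear in $n$.

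**Hubs.** Choose a maximal set $Z\subset P$ whose points are pairwise more than $N$ edges apart in $G$. For each $z\in Z$, choose the smallest of the breadth-first layers around $z$ at depths $N+1,\dots,2N$. The union $H_N$ of these layers is the set of hubs.

**Lemma 8.** *There is a constant $b$ such that the following hold when $N\varepsilon$ is sufficiently small.*

(i) *The graph balls of radius $2N$ around the points of $Z$ have total size at most $2^{O(k)}n$. Hence $|H_N|\le2^{O(k)}n/N$.*

(ii) *A curve on $M$ that starts at $x$ and reaches Euclidean distance $bN\varepsilon f(x)$ from $x$ passes within $O(\varepsilon f(x))$ of a hub.*

*Proof.* In local units, edges of $G$ have length $O(\varepsilon)$. Conversely, if we mark points along a curve at intervals $\varepsilon f/2$, their nearest sample points form a walk in $G$.

It follows that the points of $Z$ within $2N$ edges of a given vertex lie in a ball of radius $O(N\varepsilon)$ and are $\Omega(N\varepsilon)$-separated. There are at most $2^{O(k)}$ of them, which proves (i).

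The walk associated with the curve in (ii) starts within $N$ edges of some $z\in Z$. Until it meets the chosen layer around $z$, it stays within $O(N\varepsilon)$ of $x$. This proves (ii) for large $b$. □

Put
$$h(p)=bNr(p),\qquad B=8/\rho,\qquad\Lambda=B+4.$$
If $\|p-q\|\le f(p)/2$, then $h(p)$ and $h(q)$ differ by a factor of at most $B$.

**The Algorithm.** To *shoot* from $q$ in a given direction, trace a flat ray for $\lceil\Lambda bBN\rceil+1$ steps. At the start of each step $i$, consider every sample point $p\ne q$ with $\|p-x(t)\|\le Rr(p_i)$. Compute its unfolded vector $V$, and *offer* it the number
$$\operatorname{val}(q)+\|V\|.$$
The offer is *admissible* if $\|V\|\ge h(p)/2$.

Each $p$ keeps its smallest admissible offer as $\operatorname{val}(p)$, which is initially $\infty$. With this offer it stores the *parent* $q$ and a *direction*, the normalized projection of $V$ onto $\widehat T_p$. For a source $s$ and a fixed $N$, the algorithm is as follows.

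1. Set $\operatorname{val}(s)=0$. Shoot from $s$ in every direction of a $1/N$-net of the unit sphere of $\widehat T_s$.
2. While some hub with finite value has not yet shot, choose one with the smallest value and shoot once, in its stored direction.
3. Output $0$ for $s$. For each other point output the smallest offer it received, admissible or not.

As in Dijkstra's algorithm, the value of a hub does not change after it shoots. Values decrease strictly along a chain of parents, so every such chain ends at $s$.

**Lemma 9 (Straight Continuation Lemma).** *There are constants $K,R,N_0,c_0>0$ such that, if $N_0\le N\le c_0/\varepsilon$, the output for every $p$ is at most $(1+K/N^2)\,d_M(s,p)$.*

*Proof.* We use one further constant $A\ge1$. The constants are chosen in the order $K,A,R,N_0,1/c_0$, each large in terms of the previous ones. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on them. Put $\nu=N^{-2}$. We start with two properties of a shot.

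(a) *If $q$ makes an offer to $p$, then $d_M(q,p)=O(h(p))$ and*
$$\big|\,\|V\|-d_M(q,p)\big|\le\nu\,d_M(q,p).$$
*The associated direction is within $1/N$ of the arrival velocity of the shortest path from $q$ to $p$.*

The first assertion holds because the ray has $O(N)$ steps and $N\ge R$. The others follow from Lemma 6, since $\varepsilon\le c_0/N$.

(b) *Suppose $0<d_M(q,p)\le\Lambda h(p)$. If $q$ shoots in a direction within $(A+1)/N$ of the initial velocity of the shortest path to $p$, then $p$ receives an offer.*

The ray has enough steps to reach time $d_M(q,p)$. By Lemma 5(ii), its distance from $p$ at that time is, in local units,
$$O\big(\varepsilon^2+N\varepsilon(A/N+\varepsilon)\big)=O(A\varepsilon).$$
The current step began $O(\varepsilon)$ away. So (b) holds if $R$ is a large enough multiple of $A$.

By (a) and (b), each $p\neq s$ with $d_M(s,p)\le\Lambda h(p)$ receives from $s$ an offer of at most $(1+\nu)d_M(s,p)$. This proves the lemma for such points. The offer is admissible if $d_M(s,p)\ge h(p)$.

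Call $(q,p)$ a *pair* if $q$ shoots during the algorithm and both $d_M(q,p)$ and $d_M(s,p)$ are at least $h(p)$. The pair is *short* if $d_M(q,p)\le\Lambda h(p)$, and *long* otherwise. Using the final values, define
$$W(q,p)=\operatorname{val}(q)+\begin{cases}(1+\nu)\,d_M(q,p)&\text{for a short pair},\\(1+K\nu)\,d_M(q,p)&\text{for a long pair}.\end{cases}$$
We claim that
$$\operatorname{val}(p)\le W(q,p)\qquad\text{for every pair}. \tag{5}$$
Taking $q=s$ will finish the proof.

Suppose (5) fails, and choose a violating pair $(q,p)$ with the smallest $W$. Then no pair $(q',p)$ has $W(q',p)<W(q,p)$, since it would also violate (5). Use local units at $p$, and write $h=h(p)=\Theta(N\varepsilon)$.

*Case 1: the pair is long.* We have $d_M(s,p)>\Lambda h$, for otherwise $(s,p)$ would be a short pair with smaller $W$. Consider the part of a shortest path from $q$ to $p$ whose distance from $p$ lies between $2h$ and $3h$. By Lemma 8(ii), it passes within $O(\varepsilon)$ of a hub $p'$. Then
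$$h\le d_M(p',p)\le4h,\qquad d_M(q,p'),\ d_M(s,p')\ge(\Lambda-4)h\ge h(p').$$
Since $\varepsilon^2/h=O(\nu h)$, Lemma 3(ii) gives
$$d_M(q,p')+d_M(p',p)\le d_M(q,p)+O(\nu h).$$
In particular, $(q,p')$ is a pair with $W(q,p')<W(q,p)$, so it satisfies (5). The hub $p'$ therefore has finite value and shoots. Thus $(p',p)$ is a short pair, and
$$\begin{aligned}W(p',p)&\le\operatorname{val}(q)+(1+K\nu)\,d_M(q,p')+(1+\nu)\,d_M(p',p)\\&\le W(q,p)+O(\nu h)-(K-1)\nu h.\end{aligned}$$
For large $K$ this is less than $W(q,p)$, a contradiction.

In the remaining cases the pair is short. We have already checked (5) for short pairs starting at $s$, so $q$ has a parent $o$. Admissibility and (a) give $d_M(o,q)=\Theta(h)$. Let $u$ and $u'$ be the velocities at $q$ of the shortest paths from $o$ to $q$ and from $q$ to $p$.

*Case 2: $\|u-u'\|\le A/N$.* The direction stored at $q$ is within $(A+1)/N$ of $u'$. By (a) and (b), the point $p$ receives an admissible offer of at most $W(q,p)$, a contradiction.

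*Case 3: $\|u-u'\|>A/N$ and $d_M(o,p)\ge h$.* Now $(o,p)$ is a pair, and Lemma 3(i) gives
$$d_M(o,p)\le d_M(o,q)+d_M(q,p)-\Omega(A^2\nu h).$$
By (a), $\operatorname{val}(o)+d_M(o,q)\le\operatorname{val}(q)+O(\nu h)$. Hence
$$W(o,p)\le W(q,p)+O(K\nu h)-\Omega(A^2\nu h).$$
For large $A$ this is less than $W(q,p)$, a contradiction.

*Case 4: $d_M(o,p)<h$.* Follow the chain of parents from $o$. Since $d_M(s,p)\ge h$, it contains a point $o_1$ with $d_M(o_1,p)<h$ whose parent $o_2$ has $d_M(o_2,p)\ge h$. Then $(o_2,p)$ is a pair, and (a) gives
$$W(o_2,p)\le\operatorname{val}(o_1)+h+O(K\nu h).$$
Moreover,
$$\operatorname{val}(o_1)\le\operatorname{val}(o)\le\operatorname{val}(q)-h(q)/2,\qquad h\le d_M(q,p).$$
So $W(o_2,p)<W(q,p)$ when $N_0$ is large. This last contradiction proves (5). □

We do not know $\varepsilon$, so we cannot choose $N$ directly. However, Lemma 7 holds for every $N$, which allows us to try several values and keep the smallest answer. We state the result in terms of the original sampling parameter.

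**Theorem 1.** *For every $\rho\in(0,\frac12]$ there are constants $\varepsilon_0,C>0$ with the following property. Let $P$ be an $(\varepsilon,\rho\varepsilon)$-sample with $n$ points of a closed, connected, smooth $k$-manifold $M\subset\mathbb R^d$, where $\varepsilon\le\varepsilon_0/k$. Given only $P$, $k$, and $\rho$, a deterministic algorithm computes for any $s\in P$ numbers $\widehat d(s,p)$ such that*
$$|\widehat d(s,p)-d_M(s,p)|\le Ck^2\varepsilon^2\,d_M(s,p)\qquad\text{for all }p\in P.$$
*It takes time $d2^{O(k)}n\log n$ per source, after preprocessing in time $O(dn^2)+d2^{O(k)}n$. For fixed $d$, the preprocessing takes time $O(n\log n)$.*

*Proof.* In the preprocessing we list, for each $p$, the $2^{O(k)}$ sample points within $(R+4)r(p)$ of $p$, and we compute $\widehat T_p$. The lists can be found by brute force. For fixed $d$ we use instead the algorithm of [8], which finds the $m$ nearest neighbors of all points in time $O(n\log n+mn)$.

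Run the algorithm for every power of two $N\le n^{1/k}$. Abandon a value of $N$ as soon as the construction of $H_N$ exceeds the size bound of Lemma 8(i). Let $\widehat d(s,p)$ be the smallest output for $p$.

By Lemma 7 and the triangle inequality along the chain of parents, every offer to $p$ is at least $(1-O(k^2\varepsilon^2))\,d_M(s,p)$. Since $n^{1/k}=\Omega(1/\varepsilon)$, one of the values tried satisfies the hypothesis of Lemma 9 and is $\Omega(1/(k\varepsilon))$. It gives the matching upper bound.

For the net in Step 1, take the points of a cubic grid of spacing $1/(N\sqrt k)$ that lie within $1/(2N)$ of the unit sphere, and normalize them. The unit ball has volume $2^{O(k)}k^{-k/2}$, so there are at most $2^{O(k)}N^{k-1}$ such points. The total number of steps for one value of $N$ is therefore
$$2^{O(k)}\big(N^{k-1}+n/N\big)\cdot O(N)\le2^{O(k)}n.$$
Each step, including its offers, costs $d2^{O(k)}$. With a Fibonacci heap [13], the queue of hubs costs amortized constant time per offer and $O(\log n)$ per hub. Summing over the powers of two gives the stated bound. □

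## 5. Smoother Manifolds

We now fix $d$, $k$, an integer $\beta\ge3$, and bounds $L$ and $T$. All constants in this section may depend on them. We assume:

- $M$ has local feature size at least 1 everywhere, and geodesic diameter at most $T$.
- Within distance $1/4$ of each $x\in M$, the manifold is the graph over $T_xM$ of a function whose derivatives up to order $\beta$ are bounded by $L$.

Let every point of $M$ be within $\varepsilon$ of $P$, and let $P_0$ be a maximal $\varepsilon$-separated subset of $P$. Then $P_0$ is a $(2\varepsilon,\varepsilon)$-sample for $f\equiv1$.

Individual rays would have to be spaced $\varepsilon^{\beta/2}$ apart to reach accuracy $\varepsilon^\beta$. We keep the spacing $\varepsilon$, and let each ray carry a polynomial that describes all the rays near it. The patches come from local polynomial fitting, as in [2].

**Lemma 10.** *Given the points of $P_0$ within $O(\varepsilon)$ of $p\in P$, one can compute in constant time a patch $S_p$ of order $\beta$. It is the graph of a polynomial of degree less than $\beta$ with bounded coefficients.*

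*Proof.* Take for $\widehat T_p$ the tangent estimate at a nearest point of $P_0$. By the inverse function theorem, the function $g$ describing $M$ over $p+\widehat T_p$ has bounded derivatives up to order $\beta$.

Fit a polynomial by least squares to the $O(1)$ points of $P_0$ within $A_0\varepsilon$ of $p$. The Taylor polynomial of $g$ has residuals $O(\varepsilon^\beta)$, so the fit does too. If $A_0$ is large, Markov's inequality shows that the maximum of a polynomial of degree less than $\beta$ on the ball of radius $A_0\varepsilon/2$ is at most twice its maximum on the projected points.

Thus the coefficients of degree $j$ of the two polynomials differ by $O(\varepsilon^{\beta-j})$. Dropping the constant term of the fit gives the patch. □

Fix a source $s\in P$. Parametrize the unit tangent vectors of $S_s$ at $s$ by radial projection from the facets of a cube. Divide the facets into $O(\varepsilon^{1-k})$ cubical *cells* of side at most $\varepsilon$.

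**Lemma 11 (Bundle Lemma).** *For each cell $Y$, one can compute in time $O(1/\varepsilon)$ a sequence of patches $S_s=S_{p_0},S_{p_1},\dots$ with the following properties. For every $y\in Y$, following these patches from $s$ in direction $y$, with steps of length $\varepsilon$, gives a ray $(x_y,w_y)$ up to time $T$. For each step, the computation also gives polynomials in $(y,t)$ of bounded degree that approximate $x_y(t)$ and $w_y(t)$ within $O(\varepsilon^{2\beta})$.*

*Proof.* Trace the ray for the center $y_0$ of $Y$. Choose $p_{i+1}$ as the point of $P_0$ nearest to the computed end of step $i$.

Describe a state on $S_{p_i}$ by the projections of $x-p_i$ and $w$ onto $\widehat T_{p_i}$. Choose orthonormal bases of these spaces so that consecutive bases differ by $O(\varepsilon)$. We allow speeds near 1, and let the jumps preserve speed. One step is then a map $\Psi_i$ between open subsets of $\mathbb R^{2k}$. The patches are polynomial with bounded coefficients, so $\Psi_i$ extends to a bounded analytic map on a complex ball of fixed radius around the central state $\zeta_i$.

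We claim that
$$D\Psi_i(\zeta_i)=I+O(\varepsilon),\qquad D^2\Psi_i(\zeta_i)=O(\varepsilon). \tag{6}$$
The flow for time $\varepsilon$ and the change of coordinates each differ from the identity by $O(\varepsilon)$, together with their derivatives. It remains to consider the jump, expressed in the old coordinates. The space $\widehat T_{p_i}$ makes an angle $O(\varepsilon)$ with the nearby tangent spaces of $M$. So by (3), the jump differs from the identity by $O(\varepsilon^\beta)=O(\varepsilon^3)$ on a real ball of radius $\varepsilon$. Its third derivatives are bounded. The quadratic Taylor polynomial of the difference is therefore $O(\varepsilon^3)$ on that ball, and its coefficients of degree $j$ are $O(\varepsilon^{3-j})$. This proves (6).

By (6), $\Psi_i$ is $(1+O(\varepsilon))$-Lipschitz on the complex ball of radius $\sqrt\varepsilon$ around $\zeta_i$. There are $O(1/\varepsilon)$ steps. Hence every state is a bounded analytic function of $y$ on a complex ball of radius $\Omega(\sqrt\varepsilon)$ around $y_0$, with bounded Lipschitz constant. For $y\in Y$ the state is within $O(\varepsilon)$ of $\zeta_i$, so $(x_y,w_y)$ is a ray. By Cauchy's estimates, its Taylor polynomial of degree $4\beta$ in $y-y_0$ has error $O(\varepsilon^{2\beta})$ on $Y$.

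For the computation, replace $\Psi_i$ by a polynomial of bounded degree that approximates it within $O(\varepsilon^{2\beta+1})$ on the ball of radius $\sqrt\varepsilon$. A bounded number of Picard iterations for the flow and Newton iterations for the projection, carried out on truncated power series, give such a polynomial. By the Lipschitz bound, the accumulated error is $O(\varepsilon^{2\beta})$. Composing the truncated series in $y-y_0$ takes constant time per step. The Picard iterates also give the dependence on $t$ within a step. □

**Theorem 2.** *Let $M$ satisfy the assumptions of this section. Let $P\subset M$ have $n$ points and be $\varepsilon$-dense, with $\varepsilon$ sufficiently small. Suppose every ball of radius $\varepsilon$ contains at most $\mu$ points of $P$. Given $P$, $\varepsilon$, and the fixed parameters, one can compute the distances from any $s\in P$ to all points of $P$ with relative error $O(\varepsilon^\beta)$, in time*
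$$O\big(\mu\,\varepsilon^{-k}\log(1/\varepsilon)\big),$$
*after preprocessing in time $O(n\log n)$. For bounded $\mu$, the time per source is $O(n\log n)$.*

*Proof.* A grid of side $\varepsilon$ gives $P_0$, the patches, and the lists of nearby points in time $O(n\log n)$.

If $\|p-s\|\le\varepsilon^{\beta/2}$, output $\|p-s\|$. This is accurate enough by Lemma 1(i). For the other points, consider
$$U_p(y,t)=t+\langle p-x_y(t),w_y(t)\rangle+A_1\frac{\|p-x_y(t)\|^2}{t},\qquad \varepsilon^{\beta/2}\le t\le T,$$
where $A_1$ is a large constant. For each cell, each step $i$, and each $p$ within $A_2\varepsilon$ of $p_i$, minimize $U_p$ over that cell and step. Here $A_2$ is large enough to include every point within $\varepsilon$ of the bundle during that step. Output the smallest value found for $p$.

For a direction $y$, let $\gamma$ be the geodesic from $s$ in the direction of $\Pi_sw_y(0)$. Apply Lemma 5 with $\theta=O(\varepsilon^\beta)$. Since $\omega\le\varepsilon^{\beta/2}\le t$, it gives
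$$\|w_y-\gamma'\|=O(\varepsilon^{\beta/2}),\quad\|x_y-\gamma\|=O(\varepsilon^{\beta/2}t),\quad|\langle x_y-\gamma,\gamma'\rangle|=O(\varepsilon^\beta t). \tag{7}$$

We first show that no value is too small. Put $z=p-x_y(t)$. Lemma 2 and (7) give
$$d_M(s,p)\le t+\langle z,w_y\rangle+O\big(\varepsilon^{\beta/2}\|z\|+\|z\|^2/t+\varepsilon^\beta t\big).$$
The first error term is at most the sum of the other two. For large $A_1$, the right-hand side is therefore at most $U_p+O(\varepsilon^\beta t)$. Also $U_p\ge t/2$, so
$$d_M(s,p)\le(1+O(\varepsilon^\beta))\,U_p.$$

Conversely, choose $y$ so that $\gamma$ is a shortest path to $p$, and take $t=d_M(s,p)$. Lemma 5(ii) gives $\|p-x_y(t)\|=O(\omega)\le\varepsilon$, so this choice is included in the minimization. By (7),
$$U_p(y,t)\le(1+O(\varepsilon^\beta))\,t.$$
Neither inequality requires the shortest path to be unique or free of conjugate points.

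Replacing $x_y$ and $w_y$ by the polynomials of Lemma 11 changes $U_p$ by $O(\varepsilon^\beta t)$. Whether a minimum is below a given number is then a semialgebraic question of constant size, decidable with $O(1)$ arithmetic operations [7]. Bisection finds each minimum within $\varepsilon^{2\beta}$ in time $O(\log(1/\varepsilon))$. There are $O(\varepsilon^{1-k})$ cells, $O(1/\varepsilon)$ steps per cell, and $O(\mu)$ points per step. Finally, $\varepsilon^{-k}=O(n)$ and $n=O(\mu\varepsilon^{-k})$. □

**Corollary 1.** *Let $M$ be as in Theorem 2. Draw $n$ independent points from a density on $M$ that lies between two known positive constants. For large $n$, with probability at least $1-1/n$, all pairwise geodesic distances can be computed with relative error $O((\log n/n)^{\beta/k})$, in time $O(n\log n)$ per source.*

*Proof.* Let $\varepsilon$ be a large constant times $(\log n/n)^{1/k}$. Chernoff's inequality and a union bound over a net of $M$ show that, with the stated probability, the sample is $\varepsilon$-dense and $\mu=O(\log n)$. Apply Theorem 2. □

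The following variant of the examples in [1] and [5] shows that the orders in $\varepsilon$ cannot be improved. Let $M_0$ be the unit $k$-sphere, and let $P$ be a maximal $\frac34\varepsilon$-separated subset. Choose a smooth function $\psi\colon M_0\to[0,1]$ that vanishes on $P$, equals 1 outside the $\varepsilon/8$-neighborhood of $P$, and has $j$th derivatives $O(\varepsilon^{-j})$. For $\beta\ge2$ and a small constant $a>0$, put
$$M_1=\{(1+a\varepsilon^\beta\psi(x))\,x: x\in M_0\}.$$
This manifold has local feature size close to 1 and bounded derivatives up to order $\beta$. The set $P$ is an $(\varepsilon,\varepsilon/2)$-sample of both manifolds.

On any curve in $M_0$ joining distinct $p,q\in P$, the part where $\psi=1$ has length at least $\frac12d_{M_0}(p,q)$. Hence
$$d_{M_1}(p,q)\ge(1+a\varepsilon^\beta/2)\,d_{M_0}(p,q).$$
Any algorithm therefore has relative error $\Omega(\varepsilon^\beta)$ on one of the two manifolds. After scaling by 2, both satisfy the assumptions of this section for suitable $L$ and $T$.

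## 6. Conclusion

In fixed dimension, the geodesic distances from a point of an $(\varepsilon,\delta)$-sample can be computed to the optimal order $\varepsilon^2$ within the time bound of Dijkstra's algorithm on the adaptive neighborhood graph. Under the stronger assumptions of Section 5, the optimal order $\varepsilon^\beta$ has the same asymptotic cost. The whole distance matrix takes time $O(n^2\log n)$, within a logarithmic factor of its size.

The constants in Theorem 1 are independent of the manifold, whereas our bounds for those in Theorem 2 grow exponentially with the diameter. We do not know whether this dependence can be removed. We also leave open the treatment of noisy samples and of manifolds with boundary.
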